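# A short proof of a corrected guarantee for landmark-based divisive clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Zheng *et al.* (2019) build a hierarchy on $N$ points by recursive $k$-way splits, each computed from the distances to $s$ landmarks. Their main theorem assumes that the splits are approximation-stable for $k$-median and have large parts. It asserts that $\mathcal O(k+\log N)$ landmarks give an $\epsilon$-close hierarchy with $\mathcal O(sN\log N)$ distance calculations.

**Results:** The theorem is false as printed. We prove a corrected version from four short lemmas, using no outside result. The correction replaces spectral clustering by a choice of $k$ landmarks and measures accuracy split by split. With the original constants, and with probability at least $1-((k-1)/N)^3$, every stable cluster with large parts that the algorithm reaches is split with error at most $\epsilon$. For fixed $\epsilon$, the number of distance calculations is $\mathcal O(sN\log N)$. Counterexamples show that the original algorithm fails, and that no algorithm achieves error $\epsilon$ for the whole tree. Under a stronger balance assumption, the same lemmas also bound the accumulated error for large clusters.

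## 1 Introduction

Hierarchical clustering of a large sequence collection is limited by the cost of computing distances. Landmark methods reduce this cost by comparing each sequence with only a few selected ones. Their accuracy is often studied under the *approximation stability* of Balcan *et al.* (2009), which requires every clustering of nearly optimal cost to be close to the target.

Voevodski *et al.* (2012) showed that, for a stable instance with large clusters, $4k+16\ln(1/\delta)$ adaptively sampled landmarks yield one $\epsilon$-close flat clustering with probability $1-\delta$. Theirs is the closest earlier work and the simplest valid argument we know at this landmark budget. It imports a structural lemma from Balcan *et al.*, applies a Chernoff bound, and follows the connected components of a graph of growing balls. Krishnamurthy *et al.* (2012) analyzed recursive splitting under different assumptions, using a union bound over the splits. Zheng *et al.* (2019) combined these ideas in landmark-based active divisive clustering (LADC). Their Theorem 1 is our subject.

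That theorem cannot be proved as printed, for two reasons.

1. **LADC can fail at its first split.** Sampling places a landmark near every cluster core, but the published proof uses the converse, that every landmark is near a core. One outlying landmark defeats the spectral step. If all landmarks are then used in the averaging step, it can defeat any replacement for the spectral step too (Proposition 1).
2. **Errors pass from parents to children.** One dataset can carry two very different hierarchies that both satisfy the hypotheses (Proposition 2). Accuracy $\epsilon$ is therefore unattainable for the tree as a whole.

We prove what the published argument sets out to establish: all splits are simultaneously $\epsilon$-accurate, each on the condition that its input satisfies the hypotheses. The stability assumption, the cluster-size constant, the number of landmarks, the accuracy and the order of the distance count are unchanged. The printed success probability, "$1-\mathcal O(1)$", becomes an explicit bound that tends to one for fixed $k$.

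Two observations shorten the proof. First, the quantile that drives the sampling also measures how far any set of landmarks is from the unknown centers. Minimizing it replaces the ball-growing analysis. Second, stability can be applied directly to the output, so there is no need to classify points by their distance to a second-nearest center.

Several ingredients are borrowed. The sampling rule is that of Voevodski *et al.* (2012), a randomized form of the traversal of Gonzalez (1985). The progress argument in Lemma 1 follows their work and that of Ding *et al.* (2019). The quantile is the objective of $k$-center with outliers (Charikar *et al.*, 2001). Lemma 3 adapts the reassignment argument of Balcan *et al.* (2009). The guarantee for a single split is due to Voevodski *et al.*; we give it a shorter proof with a different selection step.

## 2 Methods

### 2.1 Overview

Let $\mathcal D$ be a set of $N\ge k\ge2$ points with a metric $d$, and write $d(x,Z)=\min_{z\in Z}d(x,z)$. To split a cluster, we sample landmarks, keep $k$ of them, and send each point to the nearest one kept.

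In LADC, the method that groups the landmarks is an input, and points join the group with the smallest average distance. We take the groups to be $k$ singletons and discard the other landmarks.

### 2.2 Splitting and Recursion

For a cluster $X$ with $n$ points, put $q=\lfloor\theta n\rfloor$, where $\theta$ is specified below. For $Z\subseteq X$, define

$$\rho(Z)=\text{the $q$th largest of the $n$ numbers } d(x,Z),\quad x\in X,$$

with $\rho(\emptyset)=\infty$. Ties are broken arbitrarily throughout.

> **Split**$(X)$
>
> If $\epsilon n<2$, compute all distances in $X$ and return an optimal $k$-median clustering. Otherwise:
>
> 1. Start with $S=\emptyset$. Repeat $s$ times: add to $S$ a uniformly random point of the *pool*, and compute its distances to $X$. The pool is $X$ for the first draw, and afterwards the $q$ points farthest from $S$.
> 2. Among the subsets of $S$ with at most $k$ elements, choose a set $Z$ that minimizes $\rho(Z)$.
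> 3. Assign each point of $X$ to its nearest point of $Z$, and return the resulting parts.

Starting from $\mathcal D$, the algorithm calls Split on each cluster with at least $k$ points. A split is *accepted* if it has $k$ parts, each with at least $\theta n$ points. Those parts become the children of $X$. If the split is not accepted, $X$ is a leaf.

### 2.3 Parameters

Fix $\alpha,\epsilon>0$ with $k(4+51/\alpha)\epsilon\le1$, and take

$$\theta=(2+34/\alpha)\epsilon,\qquad s\ge4k+16\ln\frac{N}{k-1}.$$

Up to rounding, these are the values in Lemma 3 and Theorem 1 of Zheng *et al.* Their pseudo-code uses different, practical values. The exact treatment of clusters with $\epsilon n<2$ avoids rounding problems, and the acceptance test bounds the depth.

Steps 2 and 3 require no new distances. Step 2 does take $\mathcal O(ks^kn)$ operations by enumeration, so the method of Voevodski *et al.* is faster for large $k$. The theorem counts only distance calculations, and LADC is implemented with $k=2$.

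## 3 Theoretical Analysis

**Definition 1.** A *$k$-clustering* of an $n$-point set $C$ is a surjective labeling $g:C\to\{1,\dots,k\}$. Its $k$-median cost is

$$\Phi(g)=\sum_{j=1}^k\ \min_{c\in g^{-1}(j)}\ \sum_{x\in g^{-1}(j)}d(x,c),$$

and $\Phi^*$ is the minimum cost. Let $\operatorname{err}(g,t)$ be the number of points at which two labelings differ. We call $g$ *$\epsilon$-close* to $t$ if $\operatorname{err}(\sigma\circ g,t)\le\epsilon n$ for some permutation $\sigma$ of the labels.

**Definition 2.** A set $C$ with a target $k$-clustering $t$ is *admissible* if:

- every $k$-clustering of cost at most $(1+\alpha)\Phi^*$ is $\epsilon$-close to $t$;
- every class of $t$ has at least $(4+51/\alpha)\epsilon n$ points.

A $k$-ary hierarchy is admissible if each non-leaf cluster is admissible with its children as the target.

These are the hypotheses that Zheng *et al.* use at each split. Allowing centers anywhere in $C$ would lower costs without changing $\Phi^*$, so that convention is covered as well.

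The first two lemmas need only a covering condition. Given points $c_1,\dots,c_k\in\mathcal D$ and $r\ge0$, let $B_j=\{x\in X:d(x,c_j)\le r\}$. The condition is

$$|B_j|\ge q\ \text{ for every } j,\qquad \Big|X\setminus\bigcup_jB_j\Big|\le q/2. \tag{1}$$

### 3.1 Sampling Phase

**Lemma 1.** *Under (1), Step 1 ends with $\rho(S)\le2r$ with probability at least $1-e^{k-s/4}$.*

*Proof.* Let $u$ be the number of balls that contain no landmark. Put $Y=2^u$ while $\rho(S)>2r$, and $Y=0$ afterwards. Initially $Y=2^k$, and $Y$ never increases.

While $\rho(S)>2r$, every point of the pool is farther than $2r$ from $S$. Balls have diameter at most $2r$, so a ball that meets the pool contains no landmark. By (1), at least half of the pool lies in the balls. Hence, whatever the earlier draws were, the next draw reduces $Y$ by at least half with probability at least $1/2$. After $s$ draws,

$$\mathbb P\{\rho(S)>2r\}\le\mathbb E[Y]\le2^k(3/4)^s\le e^{k-s/4}.\qquad\square$$

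### 3.2 Selection Phase

**Lemma 2.** *Under (1), if $\rho(S)\le2r$, then the set $Z$ chosen in Step 2 satisfies $d(c_j,Z)\le5r$ for every $j$.*

*Proof.* For nonempty $W\subseteq X$, put $h(W)=\max_jd(c_j,W)$. Then

$$|\rho(W)-h(W)|\le r.$$

Indeed, every point of the balls is within $h(W)+r$ of $W$, and fewer than $q$ points lie outside the balls. On the other hand, a ball whose center attains $h(W)$ supplies $q$ points at distance at least $h(W)-r$.

Let $Z_0$ consist of one nearest landmark to each $c_j$. Then $|Z_0|\le k$ and $h(Z_0)=h(S)$, so

$$h(Z)\le\rho(Z)+r\le\rho(Z_0)+r\le h(S)+2r\le\rho(S)+3r\le5r.\qquad\square$$

### 3.3 Assignment Phase

Let $(C,t)$ be admissible, with $n=|C|$ and $\epsilon n\ge2$. Take an optimal clustering $g^*$, labeled so that $\operatorname{err}(g^*,t)\le\epsilon n$, and let $c_1,\dots,c_k$ be its centers. Put

$$w(x)=d(x,c_{g^*(x)}),\qquad m=\lfloor\epsilon n\rfloor+1,\qquad r=\frac{\alpha\Phi^*}{10m}.$$

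**Lemma 3.** *Suppose that a labeling $g$ of $C$ satisfies $g(c_j)=j$ for all $j$, and $d(x,c_{g(x)})\le w(x)+10r$ for all $x$. Then $\operatorname{err}(g,t)\le\epsilon n$.*

*Proof.* Otherwise, choose $m$ points at which $g\ne t$. Let $g'$ equal $g$ on these points and $g^*$ elsewhere. Since $g'(c_j)=j$ for all $j$,

$$\Phi(g')\le\Phi^*+10rm=(1+\alpha)\Phi^*.$$

Stability gives a permutation $\sigma$ with $\operatorname{err}(\sigma\circ g',t)\le\epsilon n$. It is not the identity, because $\operatorname{err}(g',t)\ge m>\epsilon n$.

Choose $j$ with $\sigma(j)\ne j$. No point has label $j$ under both $g'$ and $\sigma\circ g'$. Therefore

$$|t^{-1}(j)|\le\operatorname{err}(g',t)+\operatorname{err}(\sigma\circ g',t)\le(m+\epsilon n)+\epsilon n<4\epsilon n,$$

which contradicts admissibility. $\square$

**Lemma 4.** *Let $Z\subseteq\mathcal D$ have at most $k$ points, with $d(c_j,Z)\le5r$ for every $j$. Then $Z$ can be numbered $z_1,\dots,z_k$ so that every labeling $g$ of $C$ by nearest points of $Z$ has $\operatorname{err}(g,t)\le\epsilon n$.*

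*Proof.* First, $d(c_i,c_j)>10r$ whenever $i\ne j$. If not, alter $g^*$ by moving all of cluster $j$ except $c_j$ into cluster $i$. The result satisfies the hypotheses of Lemma 3, yet it has at least $4\epsilon n-1>\epsilon n$ errors.

Choose $z_j\in Z$ within $5r$ of $c_j$. For $i\ne j$, we have $d(c_j,z_i)>5r\ge d(c_j,z_j)$. Thus the $z_j$ are distinct, they exhaust $Z$, and $g(c_j)=j$. For every $x\in C$,

$$d(x,c_{g(x)})\le d(x,z_{g(x)})+5r\le d(x,z_{g^*(x)})+5r\le w(x)+10r.$$

Lemma 3 now applies. $\square$

### 3.4 Main Theoretical Results

**Theorem 1.** *Take the algorithm and parameters of Section 2, and fix a target for each admissible subset of $\mathcal D$.*

1. *With probability at least $1-((k-1)/N)^3$, every admissible cluster on which the recursion calls Split receives an accepted split that is $\epsilon$-close to its target. The same bound holds when Split is applied to all non-leaf clusters of a given admissible hierarchy.*
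2. *Every run makes at most $\max\{s,1/\epsilon\}\,N\,(1+\theta^{-1}\ln N)$ distance calculations. For fixed $\epsilon$, this is $\mathcal O(sN\log N)$.*

*Proof.* Consider a call on an admissible cluster $X=C$ with $n$ points. If $\epsilon n<2$, the output is optimal and hence $\epsilon$-close.

Otherwise, use the notation of Section 3.3. Here $n>k$, so $r>0$. Since $m\le\frac32\epsilon n$, Markov's inequality gives

$$|\{x\in C:w(x)>r\}|\le\Phi^*/r=10m/\alpha\le15\epsilon n/\alpha. \tag{2}$$

This is at most $q/2$, because $q\ge\theta n-1\ge34\epsilon n/\alpha$. A point with $t(x)=j$ lies in $B_j$ unless $g^*(x)\ne j$ or $w(x)>r$. Hence $|B_j|\ge(3+36/\alpha)\epsilon n\ge q$, and (1) holds.

By Lemmas 1, 2 and 4, the split is $\epsilon$-close except with probability

$$e^{k-s/4}\le\big((k-1)/N\big)^4.$$

Any $\epsilon$-close split has parts of size at least $(3+51/\alpha)\epsilon n\ge\theta n$, so it is accepted.

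A cluster with $n$ points generates at most $(n-1)/(k-1)$ calls. This follows by induction, since a call requires $n\ge k$, and $1+\sum_j\frac{n_j-1}{k-1}=\frac{n-1}{k-1}$ for parts of sizes $n_1,\dots,n_k$. The same count bounds the non-leaf clusters of a given hierarchy. Each call uses fresh randomness, so its failure bound holds conditionally on all earlier calls. A union bound proves part 1.

A call on $n$ points computes at most $n\max\{s,1/\epsilon\}$ distances. The clusters at depth $\ell$ are disjoint, and by the acceptance test each has at most $(1-\theta)^\ell N$ points. Calls therefore occur only at depths $\ell\le\theta^{-1}\ln N$. Since $\theta\ge2\epsilon$, part 2 follows. $\square$

This completes the proof of the corrected theorem. Condition (1) also tolerates some added or missing points, which lets us follow inherited errors when the hierarchy is well balanced.

**Corollary 1.** *Let $\mathcal T^*$ be an admissible hierarchy in which every child has at least a fraction $\beta\ge(4+51/\alpha)\epsilon$ of its parent's points, and let $N\ge\epsilon^{-2}$. Run the algorithm with $\theta=2\beta/3$. With probability at least $1-((k-1)/N)^3$, every cluster of $\mathcal T^*$ whose parent has at least $100\epsilon N/\beta^2$ points differs from an output cluster of the same depth in at most $\epsilon N/\beta$ points. The distance bound of Theorem 1 still holds.*

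*Proof.* Working down from the root, we match each such cluster $C$ with an output cluster $X$ so that $|X\triangle C|$ is at most $\epsilon$ times the total size of the proper ancestors of $C$. That total is at most $\sum_\ell(1-\beta)^\ell N=N/\beta$. The root is matched with itself.

Suppose that a non-leaf cluster $C$ is matched with $X$, and $n=|C|\ge100\epsilon N/\beta^2$. Since $\beta\le1/2$, we have $\epsilon n\ge400$ and $\beta n\ge1600$. Moreover,

$$|X\triangle C|\le0.01\beta n,\qquad 0.66\beta n\le q\le\theta|X|\le0.67\beta n,\qquad(1+15/\alpha)\epsilon\le0.3\beta.$$

In particular, $\epsilon|X|\ge2$. Take the centers and radius of Section 3.3 for $C$. By (2), at most $0.31\beta n$ points of $X$ lie outside the balls, and each ball contains at least $0.69\beta n$ points of $X$. So (1) holds.

Except with probability $((k-1)/N)^4$, Lemmas 1, 2 and 4 show that the nearest-point rule errs on at most $\epsilon n$ points of $C$. Each part of $X$ then differs from the corresponding child of $C$ in at most $|X\triangle C|+\epsilon n$ points. It has at least $0.74\beta n$ points, so the split is accepted and the induction continues. The union bound and the distance count are as before. $\square$

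## 4 Results on the Original Statement

The following examples explain the corrections and are not used in the proofs above. All have $k=2$ and $\alpha=1$, so admissibility requires each class to hold a fraction $55\epsilon$ of its cluster.

### 4.1 Outlying Landmarks

**Proposition 1.** *Fix $\epsilon=1/1000$ and $\theta\in[\epsilon,1/2]$. Let $N\to\infty$, with $s\to\infty$ and $s=o(N)$. Sample landmarks as in Step 1, partition all of them into two nonempty groups, and assign each remaining point to the group of smaller average distance. There are admissible instances on which at least $N/3$ points are misclassified:*

*(a) with probability tending to one, if the groups minimize the spectral (ratio-cut) objective of Zheng et al. for a similarity that strictly decreases with distance;*

*(b) with probability bounded away from zero, however the groups are chosen.*

The range of $\theta$ includes the pool sizes of both their analysis and their pseudo-code.

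*Proof.* For $M\ge2$, take a set $O$ of $p=\lfloor\epsilon N/(4M)\rfloor$ points, and divide the other points as evenly as possible into $A$ and $B$. Distinct points are at distance:

- $M$ between $O$ and $A\cup B$;
- $1$ between $A$ and $B$;
- $1/N$ within $A$ or within $B$;
- $1/(2N)$ within $O$.

This is an ultrametric. The target is $\{A,B\cup O\}$.

For large $N$, we have $2\Phi^*\le2(pM+1)\le\epsilon N$. A clustering of cost at most $\epsilon N$ has one center in $A$ and one in $B$, and pays at least $1$ for each misclassified point. The instance is therefore admissible.

Until $O$ is sampled, it lies entirely in the pool. Afterwards it never meets the pool, because more than $q$ points of $A\cup B$ are farther from $S$. So, with probability at least $1-(1-p/q)^{s-1}$, exactly one landmark $y$ belongs to $O$.

For (a), take $M=2$, so that this probability tends to one. The ratio-cut objective equals $s$ times the mean similarity across the cut. Its unique minimizer isolates $y$.

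For (b), take $M=2s$. The probability bound tends to $1-e^{-\epsilon/(8\theta)}>0$.

In both cases, a point of $A\cup B$ has average distance at least $2$ to the group containing $y$, and at most $1$ to the other group. All non-landmarks of $A\cup B$ therefore land in one part. This makes at least $\min\{|A|,|B|\}-s\ge N/3$ errors. $\square$

### 4.2 Inherited Errors

**Proposition 2.** *Let $\epsilon$ be rational, and choose $N$ so that the set sizes in the proof are integers.*

*(a) If $\epsilon\le10^{-4}$, some metric has two admissible hierarchies with the following property. A set of $N/100$ points lies within one child of the root in both. The next split halves this set in one hierarchy and keeps it whole in the other.*

*(b) If $\beta=1/(4L)\ge55\epsilon$ for a positive integer $L$, some metric has two admissible hierarchies in which every child holds at least a fraction $\beta$ of its parent, with the following property. For any hierarchy $\mathcal T$, one of the two has a cluster that differs from every cluster of $\mathcal T$ in at least $\epsilon N/(16\beta)$ points.*

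*Proof.* Suppose that a set of at most $N$ points consists of two nonempty parts, with cross distances at least $\lambda$ and diameters at most $\lambda/(3N)$. This bipartition costs at most $\lambda/3$, and every other costs at least $\lambda$. It is thus the only clustering of cost at most $2\Phi^*$, and we call it *forced*.

(a) Let $X=X'\cup X''$ with $|X'|=|X''|=N/200$. Let $Y$ contain the remaining points, and choose $Y_1\subset Y$ of size $\epsilon N$. Put distance $1$ between $X$ and $Y$, distance $(3N)^{-1}$ between $X'$ and $X''$, and distance $(3N)^{-2}$ within each of $X'$, $X''$ and $Y$.

The first hierarchy splits the root into $\{X,Y\}$, and then splits $X$ into $\{X',X''\}$. The second splits the root into $\{X\cup Y_1,Y\setminus Y_1\}$, and then splits $X\cup Y_1$ into $\{X,Y_1\}$. Each split is forced or is $\epsilon$-close to the forced one. The size conditions follow from $55\epsilon\le1/100$ and $55(1/100+\epsilon)\le1$.

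(b) Take disjoint sets $X_1,\dots,X_L$ of size $\beta N$, and a further set $X_{L+1}$ of size $3N/4$. Put distance $(3N)^{-i}$ between $X_i$ and $X_j$ for $i<j$, and distance $(3N)^{-L-1}$ within each set. Inside $X_{L+1}$, choose disjoint sets $Y_1,\dots,Y_L,Y_1',\dots,Y_L'$ of size $\epsilon N/2$. Together these have at most $N/220$ points.

The first hierarchy successively splits off the leaves $X_i\cup Y_i$, and the second splits off $X_i\cup Y_i'$. The remainder always has more than $N/2$ points. Each split is therefore $\epsilon$-close to the forced one, which splits off $X_i$, and both parts are large enough.

Let $C$ and $C'$ be the final remainders. Each of $C\setminus C'$, $C'\setminus C$ and $C\cap C'$ has at least $L\epsilon N/2=\epsilon N/(8\beta)$ points. Any two clusters $P,P'$ of $\mathcal T$ are nested or disjoint, so one of these three sets lies in $(P\triangle C)\cup(P'\triangle C')$. Hence $|P\triangle C|$ or $|P'\triangle C'|$ is at least $\epsilon N/(16\beta)$. $\square$

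An algorithm sees the same input for both hierarchies. By (a), assumptions on the true clusters alone cannot ensure that even the second-level splits of a run are $\epsilon$-accurate. By (b) with $\beta=55\epsilon$, an error of $N/880$ points can be unavoidable for arbitrarily small $\epsilon$. Part (b) also shows that the error $\epsilon N/\beta$ in Corollary 1 cannot in general be improved by more than a constant factor.

## 5 Conclusion

The main theorem of Zheng *et al.* fails as printed, but its split-by-split form holds with the original constants once the landmarks are reduced to $k$ representatives. The proof needs one potential function, one comparison between a distance quantile and the distance to the centers, and one reassignment argument. The guarantee concerns the corrected algorithm on metric data. It does not cover the existing LADC software, and its selection step takes time exponential in $k$.
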